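\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ci}{\mathcal{C}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\D}[3]{\mathrm{D}_{#1}(#2\,\vert\,#3)}
\newcommand{\KL}[2]{\D{\mathrm{KL}}{#1}{#2}}
\newcommand{\CR}{\mathsf{C}\Ri\mathsf{UOT}}
\newcommand{\CRr}{\mathsf{C}\Ri_r\mathsf{UOT}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
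\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Monge Maps via Mass Swapping in\\ Cost-Regularized Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cost-regularized unbalanced optimal transport (CR-UOT) matches a measure on $\R^p$ with a measure on $\R^q$ by optimizing over a plan and an inner-product cost together. The main structural theorem of Pardini and Papagiannouli states that, when $p\ge q$ and the source has a density, every optimal plan is induced by a map. We give a short elementary proof. If a plan splits mass, swapping two of its pieces along a small translation preserves the marginals and adds a rank-one matrix to the cross-moment, and some translation then improves the objective. The argument works whatever the rank of the optimal cost matrix, whereas the original proof has a gap when that matrix is not surjective. We also give a short proof that entropic maps converge to the Monge map, without the rank and smoothness assumptions used previously.
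\end{abstract}

\section{Introduction}

Optimal Transport (OT) compares two measures of equal mass through a given ground cost. Unbalanced OT (UOT) replaces the marginal constraints by penalties \cite{LMS}. Cost-regularized OT makes the cost an unknown \cite{SCP}, which is natural when the measures live in different spaces. With costs $-\ip{Mx}{y}$ and $M$ in a Frobenius ball, it is equivalent to the inner-product Gromov--Wasserstein (GW) problem \cite{AJJ,Vayer}. Pardini and Papagiannouli \cite{PP} combine the two relaxations. Their main structural result \cite[Theorem~4.2]{PP} states that every optimal couple $(M^*,\pi^*)$ has a deterministic plan, with a gradient formula for the map when $M^*$ is surjective. Its companion \cite[Theorem~4.4]{PP} approximates this map by entropic maps.

Earlier proofs of such results freeze $M^*$ and study the resulting linear OT problem. For surjective $M^*$ this leads to Brenier's theorem \cite{Brenier}, as observed by Vayer \cite[Theorem~4.2.3]{Vayer}. For arbitrary rank, Dumont, Lacombe and Vialard \cite[Theorem~3.2]{DLV} solve a transport problem on a quotient space and another in each fiber, and assemble the fiber maps measurably. This produces \emph{one} deterministic optimal plan, and it is the result used in \cite{SCP}.

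The assertion about \emph{every} optimal plan cannot follow from optimality for a frozen matrix alone, since for $M=0$ all couplings are optimal. The proof in \cite{PP} relies at this point on Corollary~B.3(2) there, which says that an optimal plan for the cost $-\ip{z}{y}$ is a graph, with no regularity assumption on its first marginal. This fails for a Dirac source and a non-Dirac target. The corollary is applied to $M^*_\#\pi^*_1$, which is singular unless $M^*$ is surjective.

The theorem is nevertheless true, and its proof becomes simpler when $M$ is allowed to move. An optimal plan maximizes the Frobenius norm of $C=\int yx^\top\dd\pi$ among plans with the same marginals. Exchanging destinations between points $x$ and $x+v$ turns $C$ into $C+wv^\top$, where $w$ is the difference of the destinations, and
\[
\norm{C+wv^\top}_F^2-\norm{C}_F^2=2\ip{w}{Cv}+\norm{w}^2\norm{v}^2 .
\]
If the plan splits mass, such an exchange is available for every small $v$, with $w$ close to a fixed nonzero vector. When $C$ is surjective, the first term can be made positive. Otherwise $C$ has a nontrivial kernel, because $p\ge q$, and for $v$ in that kernel only the second term remains. Appendix~\ref{app:swap} carries this out.

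Two further works are close to ours. Champion and De Pascale \cite{CDP} prove that plans are graphs by a local exchange argument in place of potentials, for linear OT with twisted costs. Our use of the first term follows their idea, and the second term takes over when the twist fails. Huang, Sun and Yang \cite{HSY} recently proved that all optimal plans of the \emph{squared-distance} GW problem are deterministic when $p>q$ and the source has a density, and that this can fail when $p=q$. Their result concerns a different objective. We do not use it, and we have not compared our argument with their proof.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Monge maps:} We prove \cite[Theorem~4.2]{PP} in full (Theorem~\ref{thm:monge}). The map is obtained from one swap and the continuity of translations in $L^1$. No duality, disintegration, measurable selection or appeal to Brenier's theorem is needed. Duality enters only for the clause that expresses the map through a Kantorovich potential.
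\item \textbf{Entropic maps:} We prove \cite[Theorem~4.4]{PP} by weak compactness (Theorem~\ref{thm:maps}). The estimates of \cite{PNW} are not used, and the surjectivity, smoothness and support assumptions disappear.
\item \textbf{Minimizers:} To be self-contained, we also prove the supporting results \cite[Theorems~3.5, 3.6 and~3.12]{PP}. For the convergence of entropic minimizers, Jensen's inequality replaces UOT duality, so the entropies need not be strictly convex.
\end{itemize}
Sections~\ref{sec:cruot} and~\ref{sec:maps} contain the statements, and the appendices contain the proofs. No result of \cite{PP} is used.

\section{Background}

\paragraph{Notations.}
Let $\X,\Y$ be compact metric spaces. We write $\Ci(\X)$ for continuous functions, $\M^+(\X)$ for finite nonnegative Borel measures, $m(\mu)$ for total mass and $\wto$ for weak convergence. The marginals of $\pi\in\M^+(\X\times\Y)$ are $\pi_1$ and $\pi_2$. The data are two nonzero measures $\alpha\in\M^+(\X)$ and $\beta\in\M^+(\Y)$.

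\paragraph{Optimal Transport ($\mathsf{OT}$).}
For $\mu,\nu$ of equal mass, $\Pi(\mu,\nu)$ is the set of plans with these marginals, and $\mathsf{OT}^c(\mu,\nu)$ is the problem of minimizing $\int c\dd\pi$ over this set. We use Kantorovich duality in the following form \cite[Theorem~1.39]{San}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:dual} For $c\in\Ci(\X\times\Y)$, a plan $\pi\in\Pi(\mu,\nu)$ is optimal if and only if there are $f\in\Ci(\X)$ and $g\in\Ci(\Y)$ such that $f(x)+g(y)\le c(x,y)$ everywhere, with equality $\pi$-a.e.
\end{enumerate}
Such $f,g$ solve the dual problem and are called \emph{optimal Kantorovich potentials}.

\paragraph{Unbalanced Optimal Transport ($\mathsf{UOT}$).}
The marginal penalties are the following.

\begin{defn}[$\varphi$-divergences]
A \emph{superlinear entropy function} is a convex, lower semicontinuous (lsc) function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$ and $\varphi(t)/t\to\infty$ as $t\to\infty$. Its divergence is $\D{\varphi}{\mu}{\alpha}\triangleq\int\varphi(\mathrm{d}\mu/\mathrm{d}\alpha)\dd\alpha$ if $\mu\ll\alpha$, and $+\infty$ otherwise.
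\end{defn}

The choice $\varphi(t)=t\log t-t+1$ gives $\mathrm{D}_{\mathrm{KL}}$. The function $\iota_{\{1\}}$, equal to $0$ at $1$ and to $+\infty$ elsewhere, gives an exact marginal constraint. We need one standard fact \cite[Corollary~2.9]{LMS}.
\begin{enumerate}[label=(F\arabic*),start=2]
\item\label{F:lsc} The map $\mu\mapsto\D{\varphi}{\mu}{\alpha}$ is weakly lsc.
\end{enumerate}

\emph{Throughout the paper}, $\varphi_1,\varphi_2$ are superlinear entropy functions such that
\begin{equation}\label{eq:comp}
\bigl(m(\alpha)\operatorname{dom}\varphi_1\bigr)\cap\bigl(m(\beta)\operatorname{dom}\varphi_2\bigr)\neq\emptyset ,
\end{equation}
where $\operatorname{dom}\varphi=\{\varphi<\infty\}$. This includes both settings of \cite{PP}: the balanced case $\varphi_1=\varphi_2=\iota_{\{1\}}$, and strictly convex superlinear entropies under a strengthening of \eqref{eq:comp}.

\section{Cost-Regularized UOT}\label{sec:cruot}

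\begin{problem}[$\CR_\varepsilon$]\label{pb:general}
Let $\F\subset\R^d$ be compact, let $\theta\mapsto c_\theta$ be continuous from $\F$ to $\Ci(\X\times\Y)$ with the uniform norm, and let $\Ri:\F\to[0,\infty]$ be lsc and not identically $+\infty$. For $\varepsilon\ge0$, minimize over $\F\times\M^+(\X\times\Y)$ the functional
\[
J_\varepsilon(\theta,\pi)\triangleq\int c_\theta\dd\pi+\D{\varphi_1}{\pi_1}{\alpha}+\D{\varphi_2}{\pi_2}{\beta}+\Ri(\theta)+\varepsilon\,\KL{\pi}{\alpha\otimes\beta}.
\]
The last term is absent when $\varepsilon=0$. A minimizer is called an \emph{optimal couple}.
\end{problem}

\subsection{Existence of minimizers}

\begin{theorem}[Existence]\label{thm:exist}
For every $\varepsilon\ge0$, the functional $J_\varepsilon$ has compact sublevel sets and attains a finite minimum.
\end{theorem}

\subsection{Convergence of entropic minimizers}

\begin{theorem}\label{thm:conv}
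Let $\varepsilon_n\to0$ and let $(\theta^n,\pi^n)$ minimize $J_{\varepsilon_n}$. Then:
\begin{enumerate}
\item $\min J_{\varepsilon_n}\to\min J_0$;
\item the sequence $(\theta^n,\pi^n)$ is relatively compact, and all its limit points minimize $J_0$.
\end{enumerate}
\end{theorem}

\subsection{Inner-product costs}

From now on $\X\subset\R^p$ and $\Y\subset\R^q$ are compact and $r>0$.

\begin{problem}[$\CRr_\varepsilon$]
This is Problem~\ref{pb:general} with
\[
\F=\F_r\triangleq\{M\in\R^{q\times p}:\norm{M}_F\le r\},\qquad c_M(x,y)\triangleq-\ip{Mx}{y},\qquad \Ri=0 .
\]
We omit the subscript $\varepsilon$ when it is zero.
\end{problem}

Define the \emph{cross-moment} $C(\pi)\triangleq\int yx^\top\dd\pi\in\R^{q\times p}$. Eliminating $M$ as in \cite{AJJ,Vayer} gives the following.

\begin{prop}\label{prop:red}
If $(M^*,\pi^*)$ is optimal for $\CRr$, then $\pi_1^*\ll\alpha$, and $\pi^*$ both minimizes $\int c_{M^*}\dd\gamma$ and maximizes $\norm{C(\gamma)}_F$ over $\gamma\in\Pi(\pi_1^*,\pi_2^*)$.
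\end{prop}

The inner-product GW objective $\iint(\ip{x}{x'}-\ip{y}{y'})^2\dd\gamma\dd\gamma$ equals $-2\norm{C(\gamma)}_F^2$ plus terms fixed by the marginals. Hence $\pi^*$ solves that GW problem between its own marginals.

\section{Monge Maps and Entropic Maps}\label{sec:maps}

The core of the paper is the following lemma.

\begin{lemma}[Swapping]\label{lem:swap}
Let $p\ge q$ and let $\pi\in\M^+(\X\times\Y)$ have a first marginal with a Lebesgue density. If $\pi$ maximizes $\norm{C(\cdot)}_F$ over $\Pi(\pi_1,\pi_2)$, then $\pi=(\id,T)_\#\pi_1$ for a Borel map $T:\X\to\Y$.
\end{lemma}

We call $T$ a \emph{Monge map} for $\CRr$ if $\pi^*=(\id,T)_\#\pi^*_1$ for some optimal couple $(M^*,\pi^*)$. Let $c_{\mathrm{ip}}(z,y)\triangleq-\ip{z}{y}$, and let $B_r\subset\R^q$ be the closed ball about the origin of radius $r\max_{\X}\norm{x}$. It contains $M\X$ for every $M\in\F_r$.

\begin{theorem}[Main theorem]\label{thm:monge}
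Assume that $p\ge q$ and that $\alpha$ has a Lebesgue density. Then $\CRr$ has a Monge map. More precisely, every optimal couple $(M^*,\pi^*)$, with marginals $\alpha^*=\pi_1^*$ and $\beta^*=\pi_2^*$, has the following properties.
\begin{enumerate}
\item $\pi^*=(\id,T_*)_\#\alpha^*$ for a Borel map $T_*:\X\to\Y$.
\item If $M^*$ is surjective, then $T_*=-\nabla f_*\circ M^*$ holds $\alpha^*$-a.e., where $f_*\in\Ci(B_r)$ is an optimal Kantorovich potential for $\mathsf{OT}^{c_{\mathrm{ip}}}(M^*_\#\alpha^*,\beta^*)$ that is differentiable $M^*_\#\alpha^*$-a.e. The function $-f_*$ is convex.
\item $\pi^*$ is the only solution of $\mathsf{OT}^{c_{M^*}}(\alpha^*,\beta^*)$.
\end{enumerate}
\end{theorem}

Items 1 and 2 are \cite[Theorem~4.2]{PP}. Item 3 is a by-product, which we use for the entropic maps.

\begin{remark}
The assumption $p\ge q$ cannot be dropped from item 1. In the balanced case, let $\alpha$ be the uniform probability on $[-1,1]$ and $\beta=\alpha\otimes\frac12(\delta_{-1/3}+\delta_{1/3})$. For a coupling $(X,Y)$, after replacing $X$ by $-X$ if necessary, $k=\mathbb{E}[XY_1]$ lies in $[0,\frac13]$. By Cauchy--Schwarz, $(\mathbb{E}[XY_2])^2=(\mathbb{E}[(X-Y_1)Y_2])^2\le\frac29(\frac13-k)$. Thus $\norm{C}_F^2\le\frac k3+\frac29(\frac13-k)\le\frac19$. The coupling $X=Y_1$ attains this bound and is not induced by a map.
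\end{remark}

We next approximate $T_*$. Fix positive sequences $\varepsilon_n\to0$ and $\varepsilon'_j\to0$. Let $(M^j,\pi^j)$ be optimal for $\CRr_{\varepsilon'_j}$, and let $\alpha^j,\beta^j$ be the marginals of $\pi^j$. The following definition is that of \cite{PP}, which adapts \cite{PNW,SCP}.

\begin{defn}[Entropic maps]\label{def:ent}
Suppose $\pi^j\neq0$. Let $(f_{j,n},g_{j,n})$ be any maximizer over $\Ci(B_r)\times\Ci(\Y)$ of
\begin{equation}\label{eq:dual}
\int f\dd (M^j_\#\alpha^j)+\int g\dd\beta^j-\varepsilon_n\int\Bigl(e^{(f(z)+g(y)+\ip{z}{y})/\varepsilon_n}-1\Bigr)\dd(M^j_\#\alpha^j\otimes\beta^j).
\end{equation}
These are the usual Schr\"odinger potentials, see \cite{Nutz}. The \emph{entropic map} is
\[
T_{j,n}(x)\triangleq\frac{\int y\,e^{(g_{j,n}(y)+\ip{M^jx}{y})/\varepsilon_n}\dd\beta^j(y)}{\int e^{(g_{j,n}(y)+\ip{M^jx}{y})/\varepsilon_n}\dd\beta^j(y)} .
\]
\end{defn}

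\begin{theorem}\label{thm:maps}
Assume that $p\ge q$ and that $\alpha$ has a Lebesgue density. Some subsequence $(M^{j_h},\pi^{j_h})$ converges to an optimal couple $(M^*,\pi^*)$ of $\CRr$. For any such subsequence with $\pi^*\ne0$, and with $\alpha^*$ and $T_*$ as in Theorem~\ref{thm:monge},
\[
\lim_{n\to\infty}\ \lim_{h\to\infty}T_{j_h,n}=T_*\qquad\text{in }L^2(\alpha^*).
\]
\end{theorem}

If $\pi^*=0$, the space $L^2(\alpha^*)$ is trivial and there is nothing to approximate. In \cite[Theorem~4.4]{PP} it is further assumed that $M^*$ is surjective, that $B_r\subset\Y$, and that the regularity conditions (A1)--(A3) of \cite{PNW} hold.

\section{Conclusion and future work}

Optimal plans of $\CRr$ are deterministic because any splitting of mass permits a rank-one improvement of the cross-moment. Convergence of entropic maps then follows by compactness. This gives no rate, and rates for non-surjective $M^*$ would be of interest. It is also natural to ask which other regularizers allow a swapping argument. Some restriction is needed: in the balanced case, a large nuclear-norm penalty forces $M^*=0$ and makes every coupling optimal.

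\appendix

\section{Appendix for Section~\ref{sec:cruot}}

\subsection{Proof of Theorem~\ref{thm:exist}: Existence of minimizers}

This is the direct method, as in \cite{LMS,PP}. Take $t$ in the intersection \eqref{eq:comp} and $\theta$ with $\Ri(\theta)<\infty$. Then $J_\varepsilon$ is finite at $\theta$ and the plan $t\,\alpha\otimes\beta/(m(\alpha)m(\beta))$. With $L=\max_\theta\norm{c_\theta}_\infty$, Jensen's inequality gives
\[
J_\varepsilon(\theta,\pi)\ge-L\,m(\pi)+m(\alpha)\,\varphi_1\bigl(m(\pi)/m(\alpha)\bigr)
\]
for all $(\theta,\pi)$. By superlinearity, each sublevel set lies in a set $\F\times\{m(\pi)\le R\}$, which is compact and metrizable. The term $\int c_\theta\dd\pi$ is jointly continuous, and the other terms are lsc by \ref{F:lsc} and the assumption on $\Ri$. So the sublevel sets are compact and a finite minimum is attained.\qed

\subsection{Proof of Theorem~\ref{thm:conv}: Convergence of entropic minimizers}

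We use the block approximation of \cite{CDPS}, building the blocks from $\alpha$ and $\beta$ instead of the marginals of the plan.

Let $(\theta,\pi)$ minimize $J_0$. Partition $\X$ into finitely many Borel cells $U$, and $\Y$ into finitely many Borel cells $V$, so that $c_\theta$ oscillates by at most $\delta$ on each block $U\times V$. Blocks with $\alpha(U)\beta(V)=0$ are $\pi$-null, since $\pi_1\ll\alpha$ and $\pi_2\ll\beta$. Summing over the other blocks, set
\[
\bar\pi\triangleq\sum_{U,V}\frac{\pi(U\times V)}{\alpha(U)\beta(V)}\;\alpha|_U\otimes\beta|_V .
\]
The plans $\bar\pi$ and $\pi$ give the same mass to each block, so their costs differ by at most $\delta\,m(\pi)$. On each $U$ with $\alpha(U)>0$, the density $\mathrm{d}\bar\pi_1/\mathrm{d}\alpha=\pi_1(U)/\alpha(U)$ is the $\alpha$-average of $\mathrm{d}\pi_1/\mathrm{d}\alpha$. By Jensen's inequality $\D{\varphi_1}{\bar\pi_1}{\alpha}\le\D{\varphi_1}{\pi_1}{\alpha}$, and likewise for the second marginal. Therefore
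\[
\min J_0\le J_0(\theta^n,\pi^n)\le\min J_{\varepsilon_n}\le J_{\varepsilon_n}(\theta,\bar\pi)\le\min J_0+\delta\,m(\pi)+\varepsilon_n\KL{\bar\pi}{\alpha\otimes\beta}.
\]
The last divergence is finite because $\bar\pi$ has a bounded density. Letting $n\to\infty$ and then $\delta\to0$ proves item 1. It also shows that $(\theta^n,\pi^n)$ is a minimizing sequence for $J_0$. Item 2 follows, since $J_0$ has compact sublevel sets.\qed

\subsection{Proof of Proposition~\ref{prop:red}}

The minimum is finite, so both penalties are finite at $\pi^*$, and $\pi^*_1\ll\alpha$. Every $\gamma\in\Pi(\pi_1^*,\pi_2^*)$ pays the same penalties, and $\int c_M\dd\gamma=-\ip{M}{C(\gamma)}_F$. Optimality gives
\[
\ip{M}{C(\gamma)}_F\le\ip{M^*}{C(\pi^*)}_F\le r\norm{C(\pi^*)}_F\qquad\text{for all }M\in\F_r .
\]
Taking $M=M^*$ shows that $\pi^*$ minimizes the linear cost. Maximizing over $M$ gives $\norm{C(\gamma)}_F\le\norm{C(\pi^*)}_F$.\qed

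\section{Appendix for Section~\ref{sec:maps}}

\subsection{Proof of Lemma~\ref{lem:swap}: Swapping}\label{app:swap}

Write $C=C(\pi)$. Fix a coordinate $i\le q$ and a level $s\in\Q$. Let $\pi^+$ and $\pi^-$ be the restrictions of $\pi$ to $\{y_i>s\}$ and $\{y_i\le s\}$, and let $a,b:\R^p\to[0,\infty)$ be Borel densities of their first marginals. Thus $a(x)>0$ holds $\pi^+$-a.e., and $b(x)>0$ holds $\pi^-$-a.e. We show that $\min\{a,b\}=0$ a.e., and then read off the map.

\medskip\noindent\emph{Step 1: The swap.}
For $v\in\R^p$, define
\[
\sigma_v^+\triangleq\frac{\min\{a(x),b(x+v)\}}{a(x)}\,\pi^+,\qquad
\sigma_v^-\triangleq\frac{\min\{a(x-v),b(x)\}}{b(x)}\,\pi^-,\qquad
w(v)\triangleq\int y\dd(\sigma_v^+-\sigma_v^-).
\]
Then $\sigma_v^++\sigma_v^-\le\pi$. Modify $\pi$ by translating the piece $\sigma_v^+$ by $(v,0)$ and the piece $\sigma_v^-$ by $(-v,0)$. The first marginals of the two pieces have the two numerators as densities, so the translations exchange them. No $y$-coordinate changes. Hence the new plan lies in $\Pi(\pi_1,\pi_2)$, and its cross-moment is $C+w(v)v^\top$. By maximality,
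\begin{equation}\label{eq:swap}
2\ip{w(v)}{Cv}+\norm{w(v)}^2\norm{v}^2\le0\qquad\text{for all }v\in\R^p .
\end{equation}
Moreover, since translations are continuous in $L^1$,
\[
\norm{w(v)-w(0)}\le\max_{\Y}\norm{y}\,\bigl(\norm{b(\cdot+v)-b}_{L^1}+\norm{a(\cdot-v)-a}_{L^1}\bigr)\longrightarrow0\qquad\text{as }v\to0 .
\]

\noindent\emph{Step 2: No mass is split.}
We claim that $w(0)=0$. Since $p\ge q$, the matrix $C$ is surjective or has a nontrivial kernel.
\begin{itemize}[leftmargin=*]
\item If $C$ is surjective, choose $e$ with $Ce=w(0)$. Put $v=te$ in \eqref{eq:swap}, divide by $t$ and let $t\downarrow0$. This gives $2\norm{w(0)}^2\le0$.
\item If $Ce=0$ for some $e\ne0$, then \eqref{eq:swap} gives $w(te)=0$ for all $t>0$. Let $t\downarrow0$.
\end{itemize}
This proves the claim. The measures $\sigma_0^+$ and $\sigma_0^-$ have the same mass $\int\min\{a,b\}\dd x$, so the $i$-th coordinate of the identity $w(0)=0$ reads
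\[
\int(y_i-s)\dd\sigma_0^++\int(s-y_i)\dd\sigma_0^-=0 .
\]
The first integrand is positive $\sigma_0^+$-a.e., and the second is nonnegative $\sigma_0^-$-a.e. Hence $\sigma_0^+=0$, that is, $\min\{a,b\}=0$ a.e.

\medskip\noindent\emph{Step 3: The map.}
Write $a_{i,s}$ for $a$. It is positive $\pi^+$-a.e. and, by Step 2, zero $\pi^-$-a.e. There are countably many pairs $(i,s)$, so $\pi$-a.e.\ $(x,y)$ satisfies
\[
y_i>s\iff a_{i,s}(x)>0\qquad\text{for all }i\le q\text{ and }s\in\Q .
\]
Thus $y=T(x)$ holds $\pi$-a.e.\ for the Borel map with coordinates $T_i(x)\triangleq\sup\{s\in\Q:a_{i,s}(x)>0\}$. On the $\pi_1$-null set where $T(x)\notin\Y$, redefine $T$ to be a fixed point of $\Y$.\qed

\subsection{Proof of Theorem~\ref{thm:monge}: Monge maps}

\emph{Step 1: The map.}
Optimal couples exist by Theorem~\ref{thm:exist}. By Proposition~\ref{prop:red}, Lemma~\ref{lem:swap} applies to the plan of each of them. This proves item 1.

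\medskip\noindent\emph{Step 2: The gradient formula.}
This is the classical differentiation of the dual constraint, see \cite[Section~1.3]{San}. By Proposition~\ref{prop:red} and \ref{F:dual}, there are continuous $u,g$ with $u(x)+g(y)\le-\ip{M^*x}{y}$ on $\X\times\Y$ and equality $\pi^*$-a.e. The function $f_*(z)\triangleq\min_{y\in\Y}\{-\ip{z}{y}-g(y)\}$ is finite and concave on $\R^q$, and
\begin{equation}\label{eq:slack}
f_*(z)+g(y)\le-\ip{z}{y}\qquad\text{on }\R^q\times\Y .
\end{equation}
Since $u(x)\le f_*(M^*x)$, equality holds in \eqref{eq:slack} at $(M^*x,y)$ for $\pi^*$-a.e.\ $(x,y)$. So $f_*|_{B_r}$ and $g$ are optimal potentials for $\mathsf{OT}^{c_{\mathrm{ip}}}(M^*_\#\alpha^*,\beta^*)$.

If $M^*$ is surjective, then $M^*_\#\alpha^*$ has a Lebesgue density, so the concave function $f_*$ is differentiable $M^*_\#\alpha^*$-a.e. For $\pi^*$-a.e.\ $(x,y)$, the function $z\mapsto f_*(z)+\ip{z}{y}$ is thus maximal and differentiable at $z=M^*x$. This gives $y=-\nabla f_*(M^*x)$, which is item 2.

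\medskip\noindent\emph{Step 3: Uniqueness.}
We use the usual midpoint argument. If $\gamma$ also solves $\mathsf{OT}^{c_{M^*}}(\alpha^*,\beta^*)$, then $(M^*,\frac12(\pi^*+\gamma))$ is an optimal couple. By item 1 its plan is concentrated on a graph. Both $\pi^*$ and $\gamma$ are concentrated on that graph and have first marginal $\alpha^*$, so they are equal.\qed

\subsection{Proof of Theorem~\ref{thm:maps}: Convergence of entropic maps}

The subsequence exists by Theorem~\ref{thm:conv}. We index it by $j$ again. Since $\pi^*\ne0$, we may assume that every $\pi^j$ is nonzero. Step 1 uses the reduction of the Schr\"odinger system to one unknown, which goes back to Fortet \cite{Fortet}. The identity in Step 2 is due to Csisz\'ar \cite{Csiszar}. Step 3 is the standard passage from plans to barycentric maps; compare \cite[Theorem~2]{Seguy} and \cite[Proposition~10.13]{Peyre}.

\medskip\noindent\emph{Step 1: Compactness at fixed $n$.}
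Write $\varepsilon=\varepsilon_n$. Let $\lambda^j$ be the probability measure on $\Y$ proportional to $e^{g_{j,n}/\varepsilon}\beta^j$, and set
\[
Z^j(x)\triangleq\int e^{\ip{M^jx}{y}/\varepsilon}\dd\lambda^j(y),\qquad K^j(x,y)\triangleq\frac{e^{\ip{M^jx}{y}/\varepsilon}}{Z^j(x)} .
\]
Then $T_{j,n}(x)=\int yK^j(x,y)\dd\lambda^j(y)$. The first variations of \eqref{eq:dual} in $f$ and $g$ vanish. This says that the measure
\[
e^{(f_{j,n}(M^jx)+g_{j,n}(y)+\ip{M^jx}{y})/\varepsilon}\,\alpha^j\otimes\beta^j
\]
has marginals $\alpha^j$ and $\beta^j$. The first marginal condition identifies it with $K^j\,(\alpha^j\otimes\lambda^j)$.

Every subsequence has a further subsequence along which $\lambda^j\wto\lambda$, a probability measure. Define $Z$ and $K$ from $(M^*,\lambda)$ by the same formulas. The functions $e^{\ip{M^jx}{y}/\varepsilon}$ converge uniformly on the compact set $\X\times\Y$ to a positive continuous function. Hence, along this subsequence, $K^j\to K$ uniformly, and
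\begin{equation}\label{eq:limit}
T_{j,n}\to\int yK(\cdot,y)\dd\lambda(y)\ \text{ uniformly on }\X,\qquad
\gamma\triangleq K\,(\alpha^*\otimes\lambda)\in\Pi(\alpha^*,\beta^*).
\end{equation}

\noindent\emph{Step 2: The inner limit.}
The second marginal condition in \eqref{eq:limit} reads $\beta^*=W\lambda$, where $W(y)\triangleq\int K(x,y)\dd\alpha^*(x)$ is continuous and positive. Therefore
\[
\log\frac{\mathrm{d}\gamma}{\mathrm{d}(\alpha^*\otimes\beta^*)}=-\frac{c_{M^*}(x,y)}{\varepsilon}-\log Z(x)-\log W(y).
\]
The last two terms are bounded, and their integrals are the same for all $\eta\in\Pi(\alpha^*,\beta^*)$. On this set, the functional $E_n(\eta)\triangleq\int c_{M^*}\dd\eta+\varepsilon\,\KL{\eta}{\alpha^*\otimes\beta^*}$ thus satisfies
\[
E_n(\eta)=E_n(\gamma)+\varepsilon\,\KL{\eta}{\gamma}.
\]
So $\gamma$ is the unique minimizer $\gamma^n$ of $E_n$ on $\Pi(\alpha^*,\beta^*)$. The limit map in \eqref{eq:limit} is the conditional mean $T_n(x)$ of $y$ given $x$ under $\gamma^n$. As an element of $L^2(\alpha^*)$, it does not depend on the subsequence. Hence $T_{j,n}\to T_n$ in $L^2(\alpha^*)$ as $j\to\infty$.

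\medskip\noindent\emph{Step 3: The outer limit.}
Apply Theorem~\ref{thm:conv} to the data $\alpha^*,\beta^*$, the single cost $c_{M^*}$ and $\varphi_1=\varphi_2=\iota_{\{1\}}$. Every limit point of the relatively compact sequence $(\gamma^n)$ solves $\mathsf{OT}^{c_{M^*}}(\alpha^*,\beta^*)$. By item 3 of Theorem~\ref{thm:monge}, $\gamma^n\wto\pi^*=(\id,T_*)_\#\alpha^*$. For any continuous $S:\X\to\R^q$, the triangle and Jensen inequalities give
\[
\norm{T_n-T_*}_{L^2(\alpha^*)}\le\Bigl(\int\norm{y-S(x)}^2\dd\gamma^n\Bigr)^{1/2}+\norm{S-T_*}_{L^2(\alpha^*)}\ \xrightarrow[n\to\infty]{}\ 2\norm{S-T_*}_{L^2(\alpha^*)} .
\]
Continuous maps are dense in $L^2(\alpha^*)$, so $T_n\to T_*$.\qed

\end{document}
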